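\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cost}{cost}

\begin{document}
\title{An $O(\log k)$-approximation for rearranging strings with duplicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We use $n$-gram counts at all scales to reconstruct rearrangements between two strings. If each letter occurs at most $k$ times, a deterministic linear-time algorithm approximates minimum common string partition, reversal distance, and edit distance with moves within a factor $O(\log k)$. This improves exponentially on the factor $\Theta(k)$ of Kolman and Wale\'n. We extend the bound to small alphabets, allowing tandem repeats of short motifs with any number of copies.
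\end{abstract}

\maketitle

\section{Introduction}

Suppose that a string is cut into a few blocks and the blocks are shuffled, as in
\[
S=abc\cdot ab \qquad\text{and}\qquad T=ab\cdot abc .
\]
Can the $n$-gram counts of $S$ and $T$ tell us where to cut?

Molnar \cite{Molnar} compares the $n$-gram count vectors of two strings for every $n$ at once, in linear time, to obtain a distance meant to discount tandem repeats. He offers it as an alternative to edit-based distances. Here we use the same comparison to approximate edit-based distances in which whole blocks may move.

The central problem is \emph{minimum common string partition} (MCSP): cut $S$ into as few blocks as possible so that they can be reordered to spell $T$. Up to constant factors it is equivalent to edit distance with moves, and its signed version to the reversal distance between genomes with duplicated genes. All the difficulty comes from repeated letters, so the standard parameter is the largest number $k$ of copies of a letter. The problem is trivial for $k=1$ and APX-hard for $k=2$ \cite{GKZ}. To our knowledge the best ratio in terms of $k$ has been $\Theta(k)$ since \cite{KW}.

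The $n$-grams whose counts differ point to the letters near the true cuts, but they do not say which copies of those letters to cut. Cutting at every copy loses a factor polynomial in $k$. We use the copies only to \emph{compress} the strings, to total length $O(k^2\opt)$, where $\opt$ is the optimum. We then show that the length can be reduced by a constant factor, again and again, at an \emph{additive} loss of $O(\opt)$ each time. After $O(\log k)$ reductions the instance is trivial.

\subsection*{Contributions}

\begin{itemize}
\item \textbf{A logarithmic ratio in linear time.}
We approximate MCSP, signed or unsigned, within a factor $O(\log 2k)$ in deterministic linear time (Theorem~\ref{thm:main}). The strings need not have the same letter counts, and only one of them needs to have bounded multiplicity.

\item \textbf{Rearrangement distances.}
The same ratio holds for edit distance with moves and for signed and unsigned reversal distance (Corollary~\ref{cor:dist}). On arbitrary strings of total length $N$ the ratio is $O(\log N)$.

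\item \textbf{Small alphabets and stutters.}
For unsigned strings, suppose that each $\ell$-gram of $S$ either occurs at most $\kappa$ times or has a period less than $\ell/2$. Then we achieve expected ratio $O(\log 2\kappa\ell)$ (Theorem~\ref{thm:grams}). For almost every binary string $S$ this is $O(\log\log|S|)$, whatever $T$ is (Corollary~\ref{cor:random}).
\end{itemize}

\subsection*{Organization}
Section~\ref{sec:prelim} states the theorems, and Section~\ref{sec:related} describes the work on which they build. Section~\ref{sec:comp} presents the algorithm, Section~\ref{sec:apps} applies it, and Section~\ref{sec:concl} lists what remains open. The approximation guarantees are proved in Section~\ref{sec:appendix}.

\section{Preliminaries and Definitions}\label{sec:prelim}

A \emph{signed alphabet} is a finite set with an involution $a\mapsto\bar a$ that has no fixed points. The \emph{inverse} of a string $W=a_1\cdots a_n$ is $\overline W=\bar a_n\cdots\bar a_1$, and $V\simeq W$ means $V\in\{W,\overline W\}$. We treat \emph{unsigned} strings as signed strings by adjoining formal inverses that never occur. For their substrings, $\simeq$ is equality.

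The input consists of nonempty strings $S,T$ of total length $N$. Letters are integers of size $N^{O(1)}$, running times refer to the word RAM, and logarithms are to base $2$. All implied constants are absolute.

Following \cite{Molnar}, let $c(S,W)$ be the number of occurrences of a nonempty string $W$ in $S$. Put
\[
m(S,W)=c(S,W)+c(\overline S,W),\qquad \Delta(W)=|m(S,W)-m(T,W)|.
\]
Both quantities are unchanged when $W$ is inverted. The \emph{multiplicity} of $S$ is $k(S)=\max_a m(S,a)$, where $a$ ranges over letters.

\begin{definition}
A \emph{block} is a pair of nonempty intervals, one in $S$ and one in $T$, that spell equal or inverse strings. It comes with the corresponding order-preserving or order-reversing bijection. A \emph{matching} $M$ is a set of blocks whose intervals are disjoint in each string. Let $b(M)$ be the number of blocks, and let $u(M)$ be the total number of positions of $S$ and $T$ that they leave uncovered. Set
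\[
\cost(M)=b(M)+u(M),\qquad \opt(S,T)=\min_M\cost(M).
\]
\end{definition}

A matching is \emph{saturated} if no uncovered letter of $S$ is equal or inverse to an uncovered letter of $T$. We can saturate any matching by adding one-letter blocks, and each addition lowers the cost. A block covers equally many letters from $\{a,\bar a\}$ in the two strings. Hence every matching satisfies
\begin{equation}\label{eq:delta}
\#\{\text{uncovered positions carrying $a$ or $\bar a$}\}\ \ge\ \Delta(a),
\end{equation}
with equality when it is saturated.

Call $S$ and $T$ \emph{related} if $\Delta(a)=0$ for every letter $a$. A saturated matching of related strings covers every position, so it is a common partition. In that case $\opt(S,T)$ is the optimum of MCSP, or of signed MCSP if the strings are signed.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that computes, in time $O(N)$, a saturated matching $K$ of $S$ and $T$ such that
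\[
\cost(K)=O\bigl(u(M)+b(M)\log 2k(S)\bigr)
\]
for every matching $M$. In particular, $\cost(K)=O(\log 2k(S))\cdot\opt(S,T)$.
\end{theorem}

Over a small alphabet $k(S)$ is large, and it is better to count longer substrings. A string has \emph{period} $p\ge1$ if any two of its letters at distance $p$ are equal.

\begin{definition}
An $\ell$-gram, that is, a substring of length $\ell$, is \emph{stuttered} if it has a period less than $\ell/2$. For an unsigned string $S$, let $\kappa_\ell(S)$ be the least $\kappa\ge1$ such that every $\ell$-gram that is not stuttered occurs at most $\kappa$ times in $S$.
\end{definition}

\begin{example}
The string $S=c(ab)^rd$ has $k(S)=r$. Its only repeated $5$-grams are $ababa$ and $babab$, which are stuttered. So $\kappa_5(S)=1$ for every $r\ge1$.
\end{example}

\begin{theorem}\label{thm:grams}
Given unsigned strings $S,T$ and an integer $\ell\ge1$, a randomized algorithm computes, in expected time $O(N\log N)$, a saturated matching $K$ with
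\[
\mathbb E\,\cost(K)=O\bigl(\log(2\ell\,\kappa_\ell(S))\bigr)\cdot\opt(S,T).
\]
\end{theorem}

\section{Related Work}\label{sec:related}

\subsection{Comparing $n$-gram counts}
Ukkonen \cite{Ukkonen} bounded edit distance from below using $n$-gram counts at one scale. Molnar \cite{Molnar} sums angles between count vectors over all scales and evaluates the sum on a generalized suffix tree. His work suggested the question studied here, including the exemption of stutters in Theorem~\ref{thm:grams}. We use the counts on that tree, but not the angles.

\subsection{Common partitions and rearrangements}
Chen et al.\ \cite{Chen} used common partitions to assign orthologous genes by reversal distance. Goldstein, Kolman and Zheng \cite{GKZ} proved APX-hardness, and gave ratios $1.1037$ for $k=2$ and $4$ for $k=3$. The natural greedy algorithm has ratio $\Omega(\log N)$ already for $k=4$ \cite{CKS}. For unrestricted strings, Cormode and Muthukrishnan \cite{CM} obtained $O(\log N\log^*N)$ through an embedding into $\ell_1$.

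The closest result is the linear-time $\Theta(k)$-approximation of Kolman and Wale\'n \cite{KW}. They find the minimal substrings with unequal counts using a suffix tree, choose bigrams that hit them, and cut at every copy of the chosen bigrams. Our marking step is a simplified form of their construction, and Proposition~\ref{prop:mark}(1) is essentially their observation.

\subsection{Recompression}
Repeatedly naming runs and pairs of letters goes back to Mehlhorn, Sundar and Uhrig \cite{MSU}. We use Je\.z's version, called recompression \cite{Jez}. We also borrow his method of analysis, in which an optimal solution is carried through the compression and repaired at its boundaries. He applies it to grammars, and we apply it to matchings. Recompression with an involution appears in \cite{DJP}, and the idea of keeping long symbols out of the compression appears in \cite{BGP,KRRW}.

\subsection{Summary}
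The new ingredients are the use of the hitting set as a compression, and a way of lifting a matching back through the compression so that the losses at different levels add.

\section{Computation}\label{sec:comp}

\subsection{Contractions}
Let $G$ be a set of bigrams closed under inversion. Cut $S$ and $T$ at every bigram that is not in $G$, and call the resulting substrings \emph{pieces}. The \emph{contraction along $G$} rewrites each piece $W$ as follows.
\begin{itemize}
\item A single letter, or a piece of the form $a\bar a$, is left unchanged.
\item Any other piece with $W\ne\overline W$ becomes a new letter $X_W$, which \emph{expands} to $W$. We set $\overline{X_W}=X_{\overline W}$.
\item Any other piece with $W=\overline W$ has the form $H\overline H$ with $|H|\ge2$. It becomes $X_W\overline{X_W}$, where $X_W$ and $\overline{X_W}$ are distinct new letters expanding to $H$ and $\overline H$.
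\end{itemize}
Rewriting and expansion both commute with inversion, and every new letter expands to at least two letters. Each contraction uses fresh letters, shared between $S$ and $T$. By radix sorting the pieces and renumbering the letters, we can perform it in time linear in the current total length.

\subsection{Marking the unbalanced $n$-grams}
A string $W$ is \emph{unbalanced} if $\Delta(W)\ne0$. It is \emph{minimal unbalanced} if, in addition, none of its proper substrings is unbalanced. \emph{Mark} the first and last letters of every minimal unbalanced string, together with their inverses. The \emph{marking step} is the contraction along the set of bigrams made of two unmarked letters.

\begin{prop}\label{prop:mark}
Let $k=k(S)$.
\begin{enumerate}
\item After the marking step, every new letter $X$ has $\Delta(X)=0$.
\item For every matching $M$ of $S$ and $T$, the contracted strings have total length at most $52k^2\cost(M)$.
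\item The marking step takes time $O(N)$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Every unbalanced string contains a minimal one, and hence a marked letter. So strings of unmarked letters are balanced. If $W$ is such a string, the number of pieces equal to $W$ in $S$ and $\overline S$ together is
\[
m(S,W)-\sum_a m(S,aW)-\sum_{a'} m(S,Wa')+\sum_{a,a'}m(S,aWa'),
\]
where $a,a'$ range over unmarked letters. This is the number of occurrences of $X_W$ and $\overline{X_W}$ in the contraction of $S$. Each term has the same value for $T$.

(2) Write $b=b(M)$ and $u=u(M)$. By \eqref{eq:delta}, there are at most $u$ unbalanced letters up to inversion. They occupy at most $ku$ positions of $S$ and at most $ku+u$ positions of $T$.

Now let $W$ be minimal unbalanced with $|W|\ge2$. Its letters are balanced. Some occurrence of $W$ or $\overline W$ in $S$ or $T$ is not contained in a block, since otherwise $\Delta(W)=0$. This occurrence contains an uncovered position or the last position of one of the $2b$ block intervals. There are $u+2b$ such positions.

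Fix one of them, $p$, carrying a balanced letter $a$. We claim that at most $2k$ intervals $[i,j]\ni p$ spell a minimal unbalanced string. The letter $a$ has at most $2k$ occurrences $q$ in $S,\overline S,T,\overline T$. Let $r_q$ be the length of the longest common prefix of the text after $p$ and the text after $q$. If $j>p$, then $[i,j-1]$ spells a balanced string and $[i,j]$ does not. So some occurrence of the shorter string, in one of the four strings, fails to extend to the longer one. This gives $j=p+r_q+1$ for some $q\ne p$. Including $j=p$, there are at most $2k$ choices of $j$, and $j$ determines $i$ by minimality. The claim follows.

Up to inversion, these strings therefore mark at most $4k(u+2b)$ letters, each occupying at most $2k$ positions. The total number of positions carrying marked letters is
\[
\mu\le 3ku+8k^2(u+2b)\le16k^2(u+b).
\]
The other positions form at most $\mu+2$ pieces, each rewritten as at most two letters. The new length is at most $3\mu+4\le52k^2(u+b)$.

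(3) Build the generalized suffix tree of $S,\overline S,T,\overline T$ in linear time \cite{Farach}. Give weight $1$ to the leaves from $S,\overline S$ and weight $-1$ to the others. A substring is unbalanced exactly when the weights below its locus have nonzero sum. A pass down the tree finds, for every starting position $i$, the last position $e(i)$ of the shortest unbalanced substring starting there, with $e(i)=\infty$ if there is none. This substring is minimal exactly when $e(i')>e(i)$ for all later positions $i'$ of the same string. A scan from right to left tests this condition.
\end{proof}

\subsection{Shortening the strings}
A \emph{round} consists of three contractions, in this order.
\begin{enumerate}
\item The \emph{run step} contracts along all bigrams $aa$.
\item The \emph{alternation step} contracts along all bigrams $a\bar a$.
\item The \emph{pair step} chooses a set $P$ containing exactly one letter from each pair $\{a,\bar a\}$. It contracts along the bigrams $aa'$ with $a\in P$, $a'\notin P$ and $a'\ne\bar a$.
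\end{enumerate}
The pieces of a pair step have length at most $2$. In a run or alternation step, we call $a$ a \emph{base} if some piece over $\{a,\bar a\}$ is replaced by new letters. Pair steps and marking steps have no bases.

\begin{lemma}\label{lem:shrink}
If the total length is $L$, a round can be performed deterministically in time $O(L)$ so that the new total length $L'$ satisfies $L'-4\le\frac78(L-4)$.
\end{lemma}

\begin{proof}
After the run step, no two adjacent letters are equal. So in the alternation step, two distinct pieces over the same set $\{a,\bar a\}$ are never adjacent. It follows that after both steps there is no substring $XX$ or $X\overline XX$, whether $X$ is old or new.

Call an occurrence of a bigram $aa'$ \emph{good} if $a'\notin\{a,\bar a\}$. Of two consecutive bigrams, at least one is good. If the total length is now $L_1\le L$, there are at least $(L_1-4)/2$ good bigrams. A uniformly random $P$ contracts each of them with probability $1/4$. Each depends on only two of the binary choices, so the method of conditional expectations finds, in linear time, a set $P$ that contracts at least a quarter of them. Then $L'\le L_1-(L_1-4)/8$.
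\end{proof}

\subsection{Lifting a matching}
From now on, sums over letters take one representative from each pair $\{a,\bar a\}$.

\begin{lemma}\label{lem:lift}
Suppose that a marking, run, alternation or pair step takes $(S,T)$ to $(S',T')$, and let $\Delta'$ refer to the latter pair. From a saturated matching $K'$ of $(S',T')$ we can compute, in linear time, a saturated matching $K$ of $(S,T)$ with
\begin{equation}\label{eq:lift}
\cost(K)\le\cost(K')+\sum_{X\ \mathrm{new}}\Delta'(X)+\sum_{a\ \mathrm{base}}\Delta(a).
\end{equation}
\end{lemma}

\begin{proof}
Each block of $K'$ expands to a block, which we keep. By \eqref{eq:delta}, the first sum is the number of uncovered positions of $K'$ that carry new letters. In a marking step there are none, by Proposition~\ref{prop:mark}(1). In a pair step each expands to two uncovered positions and so raises the cost by $1$. Saturating finishes both cases.

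For a run or alternation step, treat each base $a$ separately. Consider the uncovered positions of $K'$ whose expansions are strings over $\{a,\bar a\}$, and call these expansions \emph{items}. Each item contributed $1$ to $\cost(K')$.

While both strings have an item, take one from each and name them $I,J$ so that $|I|\le|J|$. In a run step, $I$ is equal or inverse to a prefix of $J$. The same holds in an alternation step if $|I|=1$ or if $I$ and $J$ begin with the same letter. In the remaining case, set aside the first letter of $I$; the rest of $I$ equals a prefix of $J$. Add the resulting block, discard $I$, and remove the prefix from $J$, discarding $J$ too if it becomes empty.

Every iteration discards an item, so we add at most one block per item. Letters are set aside only from items of length at least $2$, which came from new letters, and at most one is set aside from each.

Finally, saturate. One of the strings has no items left for the base $a$, so every one-letter block added on $\{a,\bar a\}$ uses a letter that was set aside. The first sum in \eqref{eq:lift} pays for these blocks. By \eqref{eq:delta}, exactly $\Delta(a)$ positions carrying $a$ or $\bar a$ remain uncovered, and the second sum pays for them.
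\end{proof}

\subsection{A linear-time algorithm}

\begin{alg}\label{alg:main}\leavevmode
\begin{enumerate}
\item Apply the marking step.
\item While the total length exceeds $4$, apply a round as in Lemma~\ref{lem:shrink}.
\item Saturate the empty matching of the final pair of strings.
\item Lift it through all the contractions, in reverse order, by Lemma~\ref{lem:lift}.
\end{enumerate}
\end{alg}

The lengths decrease geometrically and the work at each level is linear, so the algorithm uses $O(N)$ time and space. Its guarantee is proved in Section~\ref{sec:proofmain}.

\section{Applications}\label{sec:apps}

A \emph{letter edit} is an insertion, deletion or substitution of one letter. A \emph{move} removes a substring and reinserts it elsewhere. A \emph{signed reversal} replaces a substring by its inverse, and an \emph{unsigned reversal} writes a substring backwards. The reductions from these operations to common partitions are standard (see \cite{Chen,KW}). We include them for completeness.

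\begin{corollary}\label{cor:dist}
Allow letter edits together with one of the following:
\begin{enumerate}
\item moves, on unsigned strings;
\item signed reversals, with or without moves, on signed strings;
\item unsigned reversals, with or without moves, on unsigned strings.
\end{enumerate}
The least number $d$ of operations taking $S$ to $T$ can be approximated within a factor $O(\log 2k(S))$ in deterministic time $O(N)$. For related strings, the same holds when letter edits are forbidden.
\end{corollary}

\begin{proof}
We may assume that $S\ne T$, so $d\ge1$. In cases (1) and (2), start with the one-block matching of $S$ with itself and apply the operations to the second copy. Each raises the cost by at most $3$, so $\opt(S,T)\le1+3d\le4d$.

Conversely, given a matching $K$, delete the uncovered letters of $S$. Put the blocks in place from left to right, using one move or at most two reversals for each. Then insert the uncovered letters of $T$. This takes at most $2\cost(K)$ operations. It uses no letter edits if $K$ is saturated and the strings are related. Now apply Theorem~\ref{thm:main}.

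In case (3), replace every letter $a$ by $a\bar a$. This doubles the multiplicity, turns unsigned reversals into signed ones, and turns a letter edit into two. So the doubled strings have optimum at most $1+6d$. A block of the doubled strings maps complete pairs $a\bar a$ to complete pairs. Discard incomplete pairs at the ends of the blocks of the computed matching $K$. This leaves at most $b(K)$ pairs of equal or mirrored substrings of $S$ and $T$, with at most $u(K)+4b(K)$ letters uncovered. Saturate and proceed as before.
\end{proof}

\begin{corollary}\label{cor:random}
Let $S$ be a uniformly random unsigned string of length $n\ge4$ over an alphabet with at least two letters. With probability at least $1-1/n$, the following holds for every unsigned $T$. Theorem~\ref{thm:grams}, with $\ell=\lceil3\log n\rceil$, approximates $\opt(S,T)$ and the edit distance with moves within an expected factor $O(\log\log n)$.
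\end{corollary}

\begin{proof}
Two given positions start equal $\ell$-grams with probability at most $2^{-\ell}\le n^{-3}$, even if the two occurrences overlap. By a union bound, $\kappa_\ell(S)=1$ with probability at least $1-1/n$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The $n$-gram counts of two strings narrow the search for a rearrangement to $O(k^2)$ candidate positions per cut. Choosing among the candidates costs only a factor $O(\log k)$.

Three questions remain. First, we have not shown that the ratio $O(\log k)$ is optimal. Second, the marking step looks at both strings, so our estimate is not a metric like those of \cite{CM,Molnar}. We do not know whether strings of multiplicity $k$ admit an embedding into $\ell_1$ with comparable distortion. Third, Theorem~\ref{thm:grams} does not depend on the number of copies in a tandem repeat, but it does depend logarithmically on the length of the motif. It would be interesting to remove that dependence.

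\section{Appendix: Analysis}\label{sec:appendix}

\subsection{Following a matching through the contractions}
The algorithm does not know the matching $M$ with which it is compared. We carry $M$ upward only to bound the sums in \eqref{eq:lift}.

Consider a contraction along $G$. Each block has two \emph{ends}, identified in $S$ and $T$ by its bijection. An end is \emph{exposed} if, in at least one of the two strings, the bigram straddling it belongs to $G$. Cut the string spelled by the block into its own pieces, and delete the outermost piece at each exposed end. What remains, if anything, is a union of whole pieces in both strings, so it contracts to a block. These blocks form the \emph{induced matching} $M'$, and $b(M')\le b(M)$.

\begin{lemma}\label{lem:push}
Let $e$ be the number of exposed ends. Let $\nu$ be the number of uncovered positions of $M'$ that carry new letters. Then
\[
u(M')+\nu\le u(M)+8e.
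\]
Moreover, at most $4e$ positions keep their old letter and change from covered to uncovered.
\end{lemma}

\begin{proof}
A piece of $S$ or $T$ that is not covered by $M'$ either contains a deleted part of a block or was entirely uncovered by $M$.

There are at most $2e$ pieces of the first kind. Each is rewritten as at most two letters, so it contributes at most $4$ to $u(M')+\nu$. This also gives the last assertion.

A piece of the second kind contributes at most its own length. Indeed, an old letter is counted once, while a new letter is counted twice and replaces at least two letters.
\end{proof}

\begin{prop}\label{prop:account}
Apply any sequence of $J$ marking, run, alternation and pair steps. Let $M=M_0,M_1,\dots,M_J$ be the successive induced matchings, and let $E$ be the number of exposed ends, summed over all steps. Then $u(M_J)\le u(M)+8E$. Lifting a saturated matching from level $J$ to level $0$ increases its cost by at most $5u(M)+32E$.
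\end{prop}

\begin{proof}
Write $u=u(M)$. Let $\nu_j$ count the uncovered positions of $M_j$ that carry letters created in step $j$. Summing Lemma~\ref{lem:push} gives
\[
u(M_J)+\sum_j\nu_j\le u+8E.
\]
By \eqref{eq:delta} applied to $M_j$, the first sum in \eqref{eq:lift} for step $j$ is at most $\nu_j$. So these sums total at most $u+8E$.

For the second sums, follow each uncovered position through the levels for as long as its letter is unchanged, and call this a \emph{token}. A token starts at level $0$, or as a new letter, or as an old letter that has just become uncovered. The number of tokens is therefore at most
\[
u+\sum_j\nu_j+4E\le2u+12E.
\]
By \eqref{eq:delta}, the term $\Delta(a)$ for a base $a$ is at most the number of tokens carrying $a$ or $\bar a$ just before the step. Charge it to those tokens.

A substring made of old letters after a contraction was already a substring before it. After a run step with base $a$, neither $aa$ nor $\bar a\bar a$ occurs, so neither occurs again. After an alternation step with base $a$, the same is true of $a\bar aa$ and $\bar aa\bar a$. Hence a letter is a base at most twice, and each token is charged at most twice. The total increase is at most $(u+8E)+2(2u+12E)$.
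\end{proof}

\subsection{The approximation ratio}\label{sec:proofmain}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K$ be the output of Algorithm~\ref{alg:main}, and write $b=b(M)$, $u=u(M)$ and $k=k(S)$. If $b=0$, then $u=N\ge\cost(K)$. So assume $b\ge1$.

Let $L$ be the total length after the marking step, and put
\[
t=\lceil\log_{8/7}(2+L/b)\rceil.
\]
Divide the contractions into an early part, consisting of the marking step and the first $t$ rounds, and a late part. If the algorithm stops sooner, the late part is empty.

By Lemma~\ref{lem:shrink}, the late rounds $i=0,1,\dots$ begin with lengths $L_i$ satisfying $1\le L_i-4\le(7/8)^ib$. Hence $L_i\le5(7/8)^ib$. By \eqref{eq:lift}, each of the three steps of such a round adds at most $2L_i$ to the cost. The matching at the top has cost at most $4$. So after lifting through the late part, the cost is at most $4+240b$.

The early part has at most $3t+1$ steps, and each has at most $2b$ exposed ends. Proposition~\ref{prop:account} gives
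\[
\cost(K)\le4+240b+5u+64b(3t+1)=O\bigl(u+b\log(2+L/b)\bigr).
\]
Finally, $L\le52k^2(u+b)$ by Proposition~\ref{prop:mark}(2). Therefore
\[
b\log(2+L/b)\le b\log(54k^2)+b\log(1+u/b)\le6b\log2k+2u.\qedhere
\]
\end{proof}

\subsection{Small alphabets and stutters}
In this subsection the strings are unsigned, so alternation steps are not needed and every piece becomes a single letter. Write $\kappa=\kappa_\ell(S)$.

Call a string \emph{plain} if it has a period at most $\ell$. Substrings of plain strings are plain.

\begin{lemma}\label{lem:plain}
A string all of whose $\ell$-grams are stuttered is plain.
\end{lemma}

\begin{proof}
This is clear if the string is shorter than $\ell$. Otherwise, suppose that two consecutive $\ell$-grams have periods $p,p'<\ell/2$. Their overlap has length $\ell-1\ge p+p'$, so it has period $\gcd(p,p')$ by the theorem of Fine and Wilf \cite{FW}. The second $\ell$-gram then has period $\gcd(p,p')$, and hence period $p$. By induction the whole string has the period of its first $\ell$-gram.
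\end{proof}

A letter at any level is \emph{frozen} if its full expansion, in the original alphabet, contains an $\ell$-gram that is not stuttered. A \emph{restricted round} is a run step followed by a pair step with a fresh uniformly random $P$. In both steps, all bigrams containing a frozen letter are removed from $G$. The proofs of Lemma~\ref{lem:lift} and Proposition~\ref{prop:account} apply to these steps without change.

We identify a boundary between consecutive letters, at any level, with the corresponding cut point of the original string. It is \emph{live} if neither of the two letters is frozen. A cut point that stops being a live boundary never becomes one again. After a run step, a live boundary separates two distinct letters, so the pair step removes it with probability $1/4$. Hence, for every cut point $y$,
\begin{equation}\label{eq:live}
\Pr[\text{$y$ is live after $t$ restricted rounds}]\le(3/4)^t.
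\end{equation}
A plain substring can contain very many cut points, but only a few of them need to be checked.

\begin{lemma}\label{lem:periodic}
Let $I$ be the closed interval of cut points spanned by a plain substring of $S$ or $T$. The probability that $I$ contains a live boundary after $t$ restricted rounds is at most $6\ell(t+1)(3/4)^t$.
\end{lemma}

\begin{proof}
Let $p\le\ell$ be a period, and obtain $I_s$ by trimming $sp$ from each end of $I$. We claim that after $s$ steps the parse is $p$-periodic on $I_s$. This means that translation by $\pm p$ within $I_s$ takes boundaries to boundaries, and letters to equal letters.

The claim holds for $s=0$. Assume it for $s$, and let $y\in I_{s+1}$ be a boundary. Then $y\pm p\in I_s$ are boundaries, so the two letters next to $y$ lie within $I_s$. If also $y+p\in I_{s+1}$, the bigrams at $y$ and $y+p$ are therefore equal. The next step treats these two boundaries alike, which proves the claim for $s+1$.

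The equality of bigrams also shows that, after $s$ steps, liveness is $p$-periodic on $I_{s+1}$. Take $s=2t$. If $I$ contains a live boundary, then it contains one within distance $(2t+2)p$ of one of its ends. There are at most $6\ell(t+1)$ such cut points. Apply \eqref{eq:live} to each.
\end{proof}

\begin{lemma}\label{lem:exposed}
Fix a matching of $S$ and $T$ and one end of one of its blocks. Over any number of restricted rounds, the expected number of steps at which this end is exposed is $O(\log2\ell)$.
\end{lemma}

\begin{proof}
Each exposure deletes a part of the block. Suppose that the expansion of this part contains an $\ell$-gram that is not stuttered. Then in both strings the piece containing it becomes a frozen letter, adjacent to the new end of the block. That end is never exposed again. By Lemma~\ref{lem:plain}, every deletion that is followed by another exposure of this end thus removes a plain string.

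Factor the original block greedily into longest plain strings, starting from the chosen end. Since substrings of plain strings are plain, no $r$ consecutive plain strings starting there reach beyond the first $r$ greedy factors.

Suppose that the end is exposed in round $t+1$. At most $2t+1$ steps have preceded the exposure, so the end lies in the closed span of the first $2t+1$ greedy factors. In at least one of the two strings it is a live boundary, and so it was live after $t$ rounds. By Lemma~\ref{lem:periodic}, this has probability at most $24\ell(t+1)^2(3/4)^t$. The expected number of exposures is at most
\[
2\sum_{t\ge0}\min\bigl\{1,\ 24\ell(t+1)^2(3/4)^t\bigr\}=O(\log2\ell).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grams}]
Apply restricted rounds until no boundary is live, obtaining $S^*$ and $T^*$. Label each position of these strings by its letter together with the next letter, using a blank at the last position. Apply Algorithm~\ref{alg:main} to the two strings of labels. Its output is also a matching of $S^*$ and $T^*$. Saturate it and lift it to a matching $K$ of $S$ and $T$.

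Every label without a blank contains a frozen letter. Distinct occurrences of this label in $S^*$ give distinct occurrences in $S$ of one fixed $\ell$-gram that is not stuttered. So the string of labels of $S^*$ has multiplicity at most $\kappa$.

Let $M$ be an optimal matching of $S$ and $T$, with $b$ blocks and $u$ uncovered positions. Let $E$ be the total number of exposures during the restricted rounds. By Proposition~\ref{prop:account}, the induced matching of $S^*$ and $T^*$ leaves at most $u+8E$ positions uncovered. Dropping the last position of each block interval gives a matching of the strings of labels, with at most $b$ blocks and at most $u+8E+2b$ uncovered positions. Theorem~\ref{thm:main} and Proposition~\ref{prop:account} now give
\[
\cost(K)=O(u+E+b\log2\kappa).
\]
By Lemma~\ref{lem:exposed}, $\mathbb E\,E=O(b\log2\ell)$. This proves the ratio.

It remains to bound the time. An $\ell$-gram is stuttered exactly when it lies in a maximal repetition of period less than $\ell/2$. All maximal repetitions can be found in time $O(N\log N)$ \cite{KK}. Prefix sums then decide in constant time whether an occurrence of a letter is frozen, so each round takes time $O(N)$. By \eqref{eq:live}, more than $t$ rounds are needed with probability at most $N(3/4)^t$. The expected number of rounds is therefore $O(\log N)$.
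\end{proof}

\begin{thebibliography}{99}

\bibitem{BGP} O.~Birenzwige, S.~Golan, and E.~Porat, \emph{Locally consistent parsing for text indexing in small space}, Proc. SODA, 2020.

\bibitem{Chen} X.~Chen, J.~Zheng, Z.~Fu, P.~Nan, Y.~Zhong, S.~Lonardi, and T.~Jiang, \emph{Assignment of orthologous genes via genome rearrangement}, IEEE/ACM Trans. Comput. Biol. Bioinform. \textbf{2} (2005).

\bibitem{CKS} M.~Chrobak, P.~Kolman, and J.~Sgall, \emph{The greedy algorithm for the minimum common string partition problem}, ACM Trans. Algorithms \textbf{1} (2005).

\bibitem{CM} G.~Cormode and S.~Muthukrishnan, \emph{The string edit distance matching problem with moves}, ACM Trans. Algorithms \textbf{3} (2007).

\bibitem{DJP} V.~Diekert, A.~Je\.z, and W.~Plandowski, \emph{Finding all solutions of equations in free groups and monoids with involution}, Inform. and Comput. \textbf{251} (2016).

\bibitem{Farach} M.~Farach, \emph{Optimal suffix tree construction with large alphabets}, Proc. FOCS, 1997.

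\bibitem{FW} N.~J. Fine and H.~S. Wilf, \emph{Uniqueness theorems for periodic functions}, Proc. Amer. Math. Soc. \textbf{16} (1965).

\bibitem{GKZ} A.~Goldstein, P.~Kolman, and J.~Zheng, \emph{Minimum common string partition problem: hardness and approximations}, Electron. J. Combin. \textbf{12} (2005), R50.

\bibitem{Jez} A.~Je\.z, \emph{Approximation of grammar-based compression via recompression}, Theoret. Comput. Sci. \textbf{592} (2015).

\bibitem{KRRW} T.~Kociumaka, J.~Radoszewski, W.~Rytter, and T.~Wale\'n, \emph{Internal pattern matching queries in a text and applications}, SIAM J. Comput. \textbf{53} (2024).

\bibitem{KW} P.~Kolman and T.~Wale\'n, \emph{Reversal distance for strings with duplicates: linear time approximation using hitting set}, Electron. J. Combin. \textbf{14} (2007), R50.

\bibitem{KK} R.~Kolpakov and G.~Kucherov, \emph{Finding maximal repetitions in a word in linear time}, Proc. FOCS, 1999.

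\bibitem{MSU} K.~Mehlhorn, R.~Sundar, and C.~Uhrig, \emph{Maintaining dynamic sequences under equality tests in polylogarithmic time}, Algorithmica \textbf{17} (1997).

\bibitem{Molnar} G.~Molnar, \emph{A weighted angle distance on strings}, arXiv:2604.20633, 2026.

\bibitem{Ukkonen} E.~Ukkonen, \emph{Approximate string-matching with $q$-grams and maximal matches}, Theoret. Comput. Sci. \textbf{92} (1992).

\end{thebibliography}
\end{document}
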